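# Serial Kant-Q: Learning the Core of Every Monotone Game without Symmetry or Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical agents can learn to cooperate by asking which action they would want everyone to take, at a cost that barely grows with their number. We show that the agents need not be identical. We study monotone games, in which a more cooperative action never harms the other agents and payoffs are otherwise arbitrary. Our algorithm, Serial Kant-Q, gives each of $N$ agents only its own noisy reward. With $m$ actions per agent, after $O(m^2\varepsilon^{-2}\log(Nm/\varepsilon))$ rounds the agents hold a joint schedule in the $\varepsilon$-core: no coalition has an action profile of its own that gives all its members more than $\varepsilon$ extra. In symmetric games every agent also secures its Kantian payoff, up to $\varepsilon$. The factor $\varepsilon^{-2}\log N$ is necessary even for a central planner. The result is one side of a dichotomy: if the order on actions has a single incomparable pair, learning the core takes exponentially many rounds in $N$. We also give a variant that tolerates any number of arbitrary co-players, and an extension to heterogeneous Markov games.

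## 1 Introduction

Agents that share a fishery, a network or a public good rarely have the same costs and needs. They may not know their own payoffs in advance, and they seldom see anyone else's. Can a large population of such agents learn an arrangement that is efficient and that no group would rather leave?

For symmetric games, Bharadwaj, Gujar and Narahari (2026) give an attractive answer. Their Kant-Q algorithm learns the simple Kantian equilibrium (SKE) of Roemer (2019), the best action for everyone to play in common. With a shared seed, its sample complexity is polylogarithmic in $N$. In a subclass of symmetric monotone games, the outcome is Pareto-efficient among pure profiles and individually rational. Symmetry appears essential, since it reduces $m^N$ joint actions to $m$ diagonal ones. They leave heterogeneous agents as an open direction.

We show that monotonicity alone supports logarithmic dependence on $N$, together with a guarantee for every coalition. There are two ideas.

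The first concerns a familiar process, in which an agent lowers its effort when its reward falls short of an aspiration. One withdrawal can trigger another, so the process may need about $N$ steps to settle. We do not wait for it. Each agent can step down only $m-1$ times, so when the aspirations are attainable, its average shortfall becomes small long before the process ends. The unfinished trajectory is itself a good outcome.

The second idea supplies the aspirations. The agents try the common effort levels in increasing order, and those who object to a level withdraw from it. An agent who never withdraws adopts its reward as its new aspiration. These aspirations remain jointly attainable, and at the end no coalition can beat them.

We prove the following.

- **The core is the Kantian solution for unequal agents.** An outcome is in the core exactly when it passes the Kantian test on some scale for comparing efforts (Proposition 1).
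- **Learning the core in $O(\log N)$ rounds.** Serial Kant-Q reaches the $\varepsilon$-core of every monotone game without messages, observed actions or shared randomness (Theorem 1). In concave games the outcome can be a single profile (Corollary 1).
- **Defectors and states.** A variant protects every coalition of its users, whatever the others do (Theorem 2). With Kant-Q's match bit, heterogeneous agents in a monotone Markov game learn a value that extends the SKE value (Theorem 3).
- **Limits.** Totally ordered actions are necessary (Theorem 4). So are the factor $\varepsilon^{-2}\log N$ and, in general games, the use of schedules (Propositions 3 and 4).

## 2 Related Work

**Payoff-based learning of efficient outcomes.** Marden, Young and Pao (2014) reach efficient profiles from own payoffs alone, in the sense of stochastic stability. Kiremitci, Donmez and Sayin (2025) obtain finite-time bounds with one-bit messages, but their exploration time grows with the number of joint actions. Nax and Pradelski (2015) use aspirations to reach the core of assignment games. To our knowledge, no earlier method learns the core of general monotone games in a number of rounds sublinear in $N$, even centrally.

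For comparison, approximate correlated equilibria can be found with $O(\log N)$ queries (Goldberg and Roth 2014), while uncoupled dynamics need exponential time to reach Nash equilibria (Hart and Mansour 2010). Monotonicity does not remove the latter obstacle. Adding a large multiple of the others' total effort to each reward makes any game monotone and preserves best responses.

**Monotone dynamics.** Adjusting one's action when a target is missed is the basis of distributed power control (Foschini and Miljanic 1993; Yates 1995). The closest algorithm to ours is Tug-of-Peace (Chandak, Bistritz and Bambos 2025). It meets targets under noisy feedback in smooth monotone games, and uses a one-bit signal when an agent hits its boundary. Our descent step and failure signal are discrete relatives of theirs. Their targets are given and assumed feasible. Here the targets must be discovered, and the bounds are uniform over all games.

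**The core of public goods economies.** The order structure behind nonempty cores in public goods problems goes back to Champsaur (1975) and Demange (1987). Elliott and Golub (2019) study concave monotone games. In that model, Bodwin (2017) characterises the core by a path condition and tests membership with $O(N)$ convex programs. Our Proposition 1 is a discrete counterpart of his characterisation that needs no concavity. Heitzig (2025) reaches the core through announced, binding conditional commitments. Sloev and Lianos (2026) obtain the Pareto frontier of concave games as Kantian equilibria under different parametrisations of actions. Treating common levels in increasing order is reminiscent of serial cost sharing (Moulin and Shenker 1992), which gives our algorithm its name.

## 3 Setting and Algorithm

### 3.1 Monotone games

There are $N\ge2$ agents with actions $A=\{0,\dots,m-1\}$, $m\ge2$, where higher actions are more cooperative. Agent $i$ has mean reward $r^i:A^N\to[0,1]$. Profiles are compared coordinatewise, and $\bar a=(a,\dots,a)$.

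**Definition 1 (Monotone game).** A game is *monotone* if $r^i(x)\ge r^i(y)$ whenever $x\ge y$ and $x_i=y_i$.

This is Roemer's condition with weak inequalities. It says nothing about how a reward depends on the agent's own action, and different agents' rewards may be unrelated.

**Definition 2 (Core).** A *walkout* is a pair $(C,y)$, where $C$ is a nonempty set of agents and $y$ is a profile with $y_j=0$ for $j\notin C$. A lottery over profiles with expected rewards $(v_i)$ is in the *$\varepsilon$-core* if every walkout has a member $i\in C$ with $r^i(y)\le v_i+\varepsilon$.

The coalition of all agents gives weak $\varepsilon$-Pareto efficiency among pure profiles. Singletons give $\varepsilon$-individual rationality, since $\max_a r^i(a,0_{-i})$ is $i$'s minmax value.

Our lotteries are *schedules*: lists $x_1,\dots,x_L$ of profiles with $v_i=\frac1L\sum_t r^i(x_t)$. Each agent stores its own coordinates and cycles through them.

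To relate the core to Kantian reasoning, define a *scale* as a sequence of profiles $p^0,\dots,p^J$ from $\bar0$ to $\overline{m-1}$ in which each step raises some agents' actions by one. Agent $i$'s *proposals* are $p^0$ and the profiles at which its own action has just risen. Each of its actions thus comes with matching efforts from everyone else. On the diagonal scale the proposals are the profiles $\bar a$, and an SKE is a diagonal profile to which nobody prefers a proposal.

**Proposition 1 (Kantian form of the core).** *In a monotone game, a lottery is in the $\varepsilon$-core if and only if there is a scale on which $r^i(p)\le v_i+\varepsilon$ for every agent $i$ and every proposal $p$ of $i$.*

The proof is in Appendix A.

**Feedback.** In round $t$ the agents play $x_t$, and agent $i$ sees only a reward $R^i_t\in[0,1]$. Given $x_t$ and the past, its mean is $r^i(x_t)$. The agents share a clock. They know $m$, the order of their own actions, and $N$ (an upper bound would do). Throughout, $\varepsilon,\delta\in(0,1)$.

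### 3.2 Monotone Markov games

Now take a finite state set $S$, transitions $P(s'\mid s,x)$, mean rewards $r^i(s,x)$ with realised rewards in $[0,1]$, and a discount factor $\gamma\in[0,1)$. For $V:S\to\mathbb R$, let
$$g^i_V(s,x)=r^i(s,x)+\gamma\sum_{s'}P(s'\mid s,x)V(s').$$
The *common value* $V^*$ is the optimal value of the MDP with action set $A^N$ and reward $\min_i r^i$. It is the unique solution of
$$V^*(s)=\max_{x\in A^N}\min_i g^i_{V^*}(s,x).\tag{1}$$

**Definition 3 (Monotone Markov game).** A Markov game is *monotone* if, at every state $s$, the functions $g^i_{V^*}(s,\cdot)$ satisfy the inequality of Definition 1.

**Proposition 2.**

*(a) Suppose $S$ is totally ordered, each $r^i$ is nondecreasing in $s$ and $x_{-i}$, and the next state is stochastically nondecreasing in $s$ and $x$. Then the game is monotone.*

*(b) In a symmetric monotone Markov game, $V^*$ is the value of the pure SKE, that is, of the best policy restricted to diagonal profiles.*

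The proof is in Appendix A. Part (a) describes a renewable commons, with $s$ the stock and $x_i$ agent $i$'s restraint.

### 3.3 Serial Kant-Q algorithm

The basic step is a *descent* of $L$ rounds, which the agents run simultaneously. Each agent has a starting action, an aspiration $c$, and a nonincreasing *floor* $f_1,\dots,f_L$ with $f_1$ at most the starting action.

A *spell* is a maximal interval of rounds of the descent in which the agent's own action is constant. After round $t$, agent $i$ computes the index
$$q^i_t=\min\Big\{1,\ \min_I\Big(\frac1{|I|}\sum_{\tau\in I}R^i_\tau+\frac{\beta}{\sqrt{|I|}}\Big)\Big\},$$
where $I$ ranges over the nonempty intervals of its current spell up to $t$, and $\beta\ge0$ is a confidence radius.

The agent *objects* in round $t$ if $q^i_t<c$. If it objects, $t<L$, and its action exceeds $f_{t+1}$, it lowers its action by one. Otherwise it keeps its action. It *fails* if it objects while playing $0$.

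Three facts are immediate. The index is nonincreasing within a spell. The action in round $t$ is at least $f_t$. An agent has at most $m$ spells.

> **Algorithm 1: Serial Kant-Q for agent $i$**
>
> **Input:** length $L$, radius $\beta$, margin $\eta=2\beta/\sqrt L$.
>
> **Initialise:** $c_i:=0$ and $f_1=\dots=f_L:=0$.
>
> **For** stage $k=0,1,\dots,m-1$:
> 1. Run a descent from action $k$ with aspiration $c_i$ and floor $f$.
> 2. Let $Q^i(k)$ be the index at the end of the first spell.
> 3. Set $c_i:=\max\{c_i,\ Q^i(k)-\eta\}$.
> 4. Replace $f$ by the sequence of own actions just played.
>
> **Output:** the sequence $f$.

In a symmetric game without noise and with $\beta=0$, play stays on the diagonal and $Q^i(k)=r^i(\bar k)$. This is Kant-Q's table for the one-shot game.

## 4 Convergence of Serial Kant-Q

For a run of $T$ rounds, set
$$\beta^2=\ln\frac{2NT^2}{\delta},\qquad \kappa=2\beta\sqrt{\frac mL}+\frac mL .$$
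Note that $\beta\ge1$. Let $\mathcal E$ be the event that
$$\Big|\sum_{t\in I}\big(R^i_t-r^i(x_t)\big)\Big|\le\beta\sqrt{|I|}$$
for every agent $i$ and every interval $I$ of rounds. By the Azuma–Hoeffding inequality and a union bound, $\mathcal E$ fails with probability at most $2NT^2e^{-2\beta^2}\le\delta$. We argue on $\mathcal E$ throughout this section.

The first lemma says that a descent never passes below an arrangement that its participants find acceptable.

**Lemma 1 (No overshooting).** *Let $(C,y)$ be a walkout. Suppose each $i\in C$ runs a descent with aspiration $c_i$ from an action at least $y_i$. Suppose there are numbers $w_i\in[c_i,1]$ such that $r^i(x)\ge w_i$ whenever $x\ge y$ and $x_i=y_i$. Then, whatever the other agents do, $x_t\ge y$ in every round, and $q^i_t\ge w_i$ whenever a member $i$ plays $y_i$. In particular, no member fails.*

*Proof.* We have $x_1\ge y$. Suppose $x_1,\dots,x_t\ge y$. If member $i$ plays $y_i$ in round $t$, every round of its spell so far has mean reward at least $w_i$. Hence $q^i_t\ge w_i\ge c_i$, and $i$ does not object. A member above $y_i$ moves down by at most one, and non-members have $y_j=0$. So $x_{t+1}\ge y$. Finally, a member playing $0$ is playing $y_i$, so it does not object. ∎

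In a monotone game we may take $w_i=r^i(y)$, provided that $r^i(y)\ge c_i$ for all members.

The second lemma bounds what an agent loses during a descent. Call a spell of agent $i$ *$c$-sound* if every interval $I$ in it satisfies
$$\sum_{t\in I}r^i(x_t)\ge c|I|-2\beta\sqrt{|I|}-1.\tag{2}$$

**Lemma 2 (Small individual loss).** *Let $c\le1$.*

*(a) If $q^i_t\ge c$ in every round of a spell except possibly the last, the spell is $c$-sound.*

*(b) If all of $i$'s spells are $c$-sound, then $\frac1L\sum_t r^i(x_t)\ge c-\kappa$.*

*(c) The conclusion of (b) holds if $i$ has aspiration $c$ and floor $0$, and does not fail.*

*Proof.* (a) Let $I'$ be $I$ without the last round of the spell. The index gives $\sum_{I'}R^i_t\ge c|I'|-\beta\sqrt{|I'|}$. Passing to mean rewards costs another $\beta\sqrt{|I'|}$. The removed round, if any, has mean reward at least $0\ge c-1$.

(b) Sum (2) over the at most $m$ spells. By Cauchy–Schwarz, the square roots of their lengths sum to at most $\sqrt{mL}$.

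(c) Every objection then ends its spell, so (a) and (b) apply. ∎

**Theorem 1 (Serial Kant-Q learns the core).** *Let all agents of a monotone game run Algorithm 1, with $T=mL$ and $L$ the least positive integer satisfying $L\ge25m\beta^2/\varepsilon^2$. Then*
$$T=O\Big(\frac{m^2}{\varepsilon^2}\ln\frac{Nm}{\varepsilon\delta}\Big),$$
*and with probability at least $1-\delta$ both of the following hold.*

*(a) The output schedule is in the $\varepsilon$-core.*

*(b) If an action $a$ satisfies $r^i(\bar a)\ge r^i(\bar b)$ for all agents $i$ and all $b\le a$, then $v_i\ge r^i(\bar a)-\varepsilon$ for all $i$. In particular, this holds for an SKE of a symmetric game.*

*If rewards are noiseless, (a) and (b) hold with $\beta=0$ and $T=m\lceil m/\varepsilon\rceil$, for every $N$.*

*Proof.* The bound on $T$ follows by solving for $L$. In the noisy case $\eta+\kappa\le4\varepsilon/5+\varepsilon^2/25\le\varepsilon$. In the noiseless case $\mathcal E$ is certain and $\eta+\kappa=m/L\le\varepsilon$.

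Let $x^k_t$ be the profile in round $t$ of stage $k$, and let $c^k_i$ be $i$'s aspiration after that stage, with $c_i^{-1}=0$. Aspirations lie in $[0,1]$ and are nondecreasing in $k$. If $c^k_i>c^{k-1}_i$, then $Q^i(k)>c^{k-1}_i$. In that case $i$ never objected in its first spell, so it played $k$ throughout the stage.

**Step 1. Every spell of agent $i$ in stage $k$ is $c^k_i$-sound.** We use induction on $k$. If $c^k_i>c^{k-1}_i$, there is one spell, whose index is always at least $Q^i(k)\ge c^k_i$. Lemma 2(a) applies.

Suppose instead that $c^k_i=c^{k-1}_i$. Take a spell with action $a$ and last round $e$. If $i$ did not object in this spell before round $e$, Lemma 2(a) applies again. This covers $k=0$, where the aspiration is $0$ and nobody objects.

Otherwise $k\ge1$, and $i$ objected in round $e-1$, since its index is nonincreasing. It did not step down, so its floor satisfies $f_e\ge a$. For every round $t$ of the spell,
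$$a\ge f_t\ge f_e\ge a .$$
Thus $i$ played $a$ in these same rounds of stage $k-1$. Every agent respects its floor, so $x^k_t\ge x^{k-1}_t$. Monotonicity gives $r^i(x^k_t)\ge r^i(x^{k-1}_t)$ throughout the spell. These rounds lie in one spell of stage $k-1$, so (2) follows from the induction hypothesis.

Applying Lemma 2(b) to the last stage gives
$$v_i\ge c^{m-1}_i-\kappa\quad\text{for every }i.\tag{3}$$

**Step 2. No walkout beats the aspirations.** Fix $(C,y)$ and let $k=\max_{i\in C}y_i$. Suppose that $r^j(y)>c^k_j+\eta$ for all $j\in C$. Then Lemma 1 applies in stage $k$ with $w_j=r^j(y)$. A member $i$ with $y_i=k$ therefore stays at $k$ and has $Q^i(k)\ge r^i(y)$. Its update gives $c^k_i\ge r^i(y)-\eta$, a contradiction.

So some member satisfies
$$r^i(y)\le c^k_i+\eta\le c^{m-1}_i+\eta\le v_i+\kappa+\eta,$$
by (3). This proves (a).

**Step 3. The Kantian payoff.** If $i$ raises its aspiration in stage $k$, it plays $k$ for all $L$ rounds while the others play at most $k$. Taking $I$ to be the whole stage gives $Q^i(k)\le r^i(\bar k)+2\beta/\sqrt L$, so the new aspiration is at most $r^i(\bar k)$.

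For $a$ as in (b), it follows that $c^{a-1}_i\le r^i(\bar a)$ for all $i$. Apply Lemma 1 in stage $a$ to the set of all agents and $y=\bar a$. We get $Q^i(a)\ge r^i(\bar a)$, and hence $c^a_i\ge r^i(\bar a)-\eta$. Together with (3), this proves (b). ∎

Concavity, the usual assumption in the economics of public goods, lets the agents replace the schedule by one profile.

**Corollary 1 (Concave games).** *Consider a monotone game on $[0,1]^N$ in which each $r^i$ is concave and is $\Lambda$-Lipschitz in $x_i$, with $\Lambda\ge1$. After $O\big(\Lambda^2\varepsilon^{-4}\ln\frac{N\Lambda}{\varepsilon\delta}\big)$ rounds, with probability at least $1-\delta$, the agents hold a pure profile in the $\varepsilon$-core. This remains true if coalitions may use lotteries.*

The proof is in Appendix A.

### 4.1 Arbitrary co-players

Step 1 relies on every agent respecting its floor. To drop that requirement, we approach the aspirations from above.

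In the *robust variant*, each agent starts with aspiration $1$ and repeats descents from action $m-1$ with floor $0$. After each descent in which it fails, it lowers its aspiration by $\theta$. For a horizon $T$, take
$$\theta=(m\beta^2/T)^{1/4},\qquad L=\lceil m\beta^2/\theta^2\rceil .$$

**Theorem 2 (Protection of every coalition of users).** *In a monotone game, let a set $F$ of agents run the robust variant while the others act arbitrarily and adaptively. With probability at least $1-\delta$, every walkout $(C,y)$ with $C\subseteq F$ has a member $i$ with*
$$\frac1T\sum_{t=1}^Tr^i(x_t)\ge r^i(y)-10\Big(\frac{m\ln(2NT^2/\delta)}{T}\Big)^{1/4}.$$

The users need not know $F$, and the bound includes the rounds spent learning.

*Proof.* Assume $\theta\le1$, since otherwise the claim is trivial. Let $c_i$ be $i$'s aspiration after all complete descents.

We claim that some member has $r^i(y)\le c_i+\theta$. This is clear if no member fails in a complete descent, since then $c_i=1$. Otherwise, take the last complete descent in which a member fails. During it, each member $j$ has aspiration at most $c_j+\theta$. If $r^j(y)>c_j+\theta$ for all members, Lemma 1 says that none of them fails, a contradiction.

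Fix such a member $i$. It never objects once its aspiration is nonpositive, so it fails in at most $\lceil1/\theta\rceil$ descents. These and the final incomplete descent occupy at most $3L/\theta\le6\theta T$ rounds, each with mean reward at least $c_i-1$. In every other descent, its average is at least $c_i-\kappa\ge c_i-3\theta$, by Lemma 2(c). Its overall average is therefore at least $c_i-9\theta\ge r^i(y)-10\theta$. ∎

### 4.2 Markov games

Here the agents have Kant-Q's feedback: the state, their own reward, and a *match bit* saying whether all actions were equal. During training, play can be restarted at a chosen state. At deployment, a shared seed selects an entry of the schedule stored for the current state.

**Theorem 3 (Heterogeneous Markov games).** *In every monotone Markov game, with probability at least $1-\delta$, the agents learn a stationary correlated policy $\pi$ whose discounted values satisfy $V^i_\pi(s)\ge V^*(s)-\varepsilon$ for every agent $i$ and state $s$. The number of rounds is*
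$$\tilde O\Big(\frac{|S|\,m}{(1-\gamma)^5\varepsilon^2}\ln\frac N\delta\Big),$$
*where $\tilde O$ hides logarithms of $|S|$, $m$, $1/\varepsilon$ and $1/(1-\gamma)$.*

*Proof.* We use descents to carry out value iteration from below, keeping a policy that attains the current table, as in Sidford et al. (2018). Put
$$B=\frac1{1-\gamma},\qquad\lambda=\frac{\varepsilon}{4B^2},\qquad J=\Big\lceil\log_2\frac1\lambda\Big\rceil,\qquad H=\Big\lceil B\ln\frac{2B}{\varepsilon}\Big\rceil .$$
Let $T=H|S|J(L+1)$, with $L$ the least positive integer satisfying $L\ge9m\beta^2/\lambda^2$. Then $\kappa\le\lambda$, and $T$ has the stated order. All agents hold the same table $V:S\to[0,B]$, initially $0$. Initially $\pi(s)=\bar0$.

**Step 1. Tests.** To *test* a level $c\in[0,1]$ at $s$, the agents run a descent from $m-1$ with aspiration $c$ and floor $0$, restarting at $s$ in every round. As reward they use $(R^i+\gamma V(s'))/B$, which lies in $[0,1]$ and has mean $g^i_V(s,x)/B$. We define $\mathcal E$ for these rewards, so Lemmas 1 and 2 apply.

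The test *passes* if nobody fails. In one extra round, agents who failed play $0$ and the rest play $1$. Each agent learns the result, since the test passed exactly when it played $1$ and the match bit is true.

Suppose $V\ge V^*-d$ everywhere and $Bc\le V^*(s)-\gamma d$. Let $y$ attain the maximum in (1). Whenever $x\ge y$ and $x_i=y_i$,
$$g^i_V(s,x)\ge g^i_{V^*}(s,x)-\gamma d\ge g^i_{V^*}(s,y)-\gamma d\ge Bc .$$
By Lemma 1, such a test passes.

**Step 2. Updates.** If a test passes and $B(c-\lambda)>V(s)$, set $V(s):=B(c-\lambda)$ and let $\pi(s)$ be uniform on the test's $L$ profiles. By Lemma 2(c), and because $V$ only increases, we always have
$$\mathbb E_{x\sim\pi(s)}\,g^i_V(s,x)\ge V(s)\quad\text{for all }i,s .$$
Iterating this inequality gives $V^i_\pi\ge V$.

**Step 3. Sweeps.** A sweep performs, at each state, a bisection of $[0,1]$ with $J$ tests, moving up after a pass and down otherwise. Suppose $V\ge V^*-d$ before the sweep, with $d\ge0$. Let $[\ell,h]$ be the final interval at $s$, so $h-\ell\le\lambda$.

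Either $h=1$ or the test of $h$ did not pass, so $Bh\ge V^*(s)-\gamma d$ by Step 1. Either $\ell=0$ or the test of $\ell$ passed, so $V(s)\ge B(\ell-\lambda)$. Hence $V\ge V^*-\gamma d-2B\lambda$ after the sweep. Starting from $d=B$, after $H$ sweeps the error is at most $\gamma^HB+2B^2\lambda\le\varepsilon$. ∎

## 5 Lower Bounds

The bounds in this section hold for a randomised *planner* who chooses every profile and sees all $N$ rewards.

Definitions 1 and 2 make sense for any finite partially ordered action set with a least element $0$. Incomparable actions model two different ways of helping. Theorem 1 covers total orders, and every other order is intractable.

**Theorem 4 (Dichotomy).** *Suppose $A$ has two incomparable actions. There is a family of noiseless monotone games, each with a pure profile in its exact core, such that finding a lottery in the $10^{-3}$-core with probability at least $1/2$ in each of them requires $T\ge e^{N/8}/8-63$ rounds.*

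*Proof.* **Step 1. The games.** Fix $z\in\{0,1\}^N$. For $w\in\{0,1\}^N$, let $d(w)$ be the Hamming distance from $w$ to $\{z,\bar1-z\}$, divided by $N$. Put
$$W(w)=\max\{0,\tfrac14-d(w)\},\qquad u^i(w)=\frac13\Big(1+\frac1N\sum_jw_j-w_i+W(w)\Big).$$
Changing one coordinate changes $W$ by at most $1/N$, so $u$ is a monotone two-action game.

Let $b,b'\in A$ be incomparable. Define $p_j(x)=\mathbf 1[x_j\ge b]$ and $p'_j(x)=\mathbf 1[x_j\ge b']$. Then
$$r^i(x)=\tfrac12u^i(p(x))+\tfrac12u^i(p'(x))$$
is a monotone game on $A^N$.

Let $x^z$ have agent $j$ play $b$ if $z_j=1$, and $b'$ otherwise. It pays everyone $5/12$. In any walkout, a member maximising $p_i+p'_i$ receives at most $5/12$. So $x^z$ is in the core.

**Step 2. Every solution puts weight near $z$ or its complement.** Take a lottery in the $10^{-3}$-core and put $G_i=3v_i-1$. The average of the $G_i$ is
$$\omega=\tfrac12\,\mathbb E\big[W(p(x))+W(p'(x))\big].$$
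The walkout $(\{i\},\bar0)$ gives $G_i\ge-0.003$.

Suppose $\omega\le0.002$. By Markov's inequality applied to $G_i+0.003$, the set $C=\{i:G_i\le0.1\}$ has at least $0.95N$ members. Let $y$ equal $x^z$ on $C$ and $0$ elsewhere. Both $W(p(y))$ and $W(p'(y))$ are at least $0.2$. So every $i\in C$ has
$$3r^i(y)-1\ge\tfrac12(0.95-1)+0.2=0.175>G_i+0.003 .$$
This contradicts membership in the $10^{-3}$-core. Hence $\omega>0.002$.

**Step 3. The planner cannot find $z$.** Draw $z$ uniformly. For fixed $w$, Hoeffding's inequality gives $\Pr[W(w)>0]\le2e^{-N/8}$.

Run the planner on the game with $W$ replaced by $0$. This run is independent of $z$. Except with probability $4Te^{-N/8}$, it coincides with the true run under the same random bits. Its output has $\mathbb E\,\omega\le\frac12e^{-N/8}$, so $\omega>0.002$ with probability at most $250e^{-N/8}$. The success probability is therefore at most $(4T+250)e^{-N/8}$. ∎

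The same proof applies to the two-action games $u$ if coalitions may randomise, with $C$ playing $z$ or $\bar1-z$ with equal probability. It also shows that approximately maximising $\min_i v_i$ over lotteries takes exponentially many rounds, since the optimum is $5/12$ while $\min_iv_i\le(1+\omega)/3$. This is why Definition 2 uses pure walkouts, and why (1) takes the minimum over agents at each step.

**Proposition 3 (Rate).** *Let $\varepsilon\le1/20$. A planner that finds a lottery in the $\varepsilon$-core of every monotone game with Bernoulli rewards, with probability at least $1/2$, needs*
$$T\ge\frac{(m-1)\ln(N/3)}{144\,\varepsilon^2}.$$

**Proposition 4 (Schedules are necessary).** *Let $m=2$ and $\varepsilon<1/2$. There is a family of noiseless monotone games, each with a pure profile in its exact core, such that finding a pure profile in the $\varepsilon$-core with probability at least $1/2$ in each of them requires $T\ge N/2-1$ rounds.*

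The proofs are in Appendix A.

## 6 Discussion and Limitations

**Universalisation among unequal agents.** Roemer's additive and multiplicative equilibria prescribe how the efforts of different agents correspond. We do not learn those particular equilibria. By Proposition 1, Serial Kant-Q instead reaches an outcome that is Kantian on a scale determined by the agents' rewards, although no agent knows that scale. We do need monotonicity, which Kant-Q uses for its efficiency guarantee but not for convergence.

**Remaining gaps.** Theorem 1 and Proposition 3 differ by a factor of $m$, up to logarithms in $m/\varepsilon$. We do not know which is tight. We claim no optimality for the rate in Theorem 2 or the power of $1-\gamma$ in Theorem 3. The Markov result secures the common value rather than a dynamic core, and its chosen restarts are a stronger assumption than the covering time used for Kant-Q.

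**Incentives.** Theorem 2 says that no group of users would all do appreciably better on their own. It does not say that free riding is unprofitable. Whether the core can be learned at this speed by algorithms that are themselves in equilibrium remains open.

## Appendix A: Proofs

### A.1 Kantian form of the core

*Proof of Proposition 1.* Suppose such a scale exists, and take a walkout $(C,y)$. If $y=\bar0$, it is a proposal of every member. Otherwise let $j\ge1$ be least with $p^j\ge y$. Some agent $i$ has $p^{j-1}_i<y_i\le p^j_i$. Then $i\in C$, $p^j_i=y_i$, and $p^j$ is a proposal of $i$. Hence $r^i(y)\le r^i(p^j)\le v_i+\varepsilon$.

Conversely, let the lottery be in the $\varepsilon$-core, and start from $p=\overline{m-1}$. While $p\ne\bar0$, the walkout $(\{i:p_i>0\},p)$ has a member with $r^i(p)\le v_i+\varepsilon$. Lower that member's action by one and repeat. Read backwards, the resulting sequence is a scale on which all proposals other than $\bar0$ satisfy the inequality. The walkouts $(\{i\},\bar0)$ cover $\bar0$. ∎

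### A.2 The common value

*Proof of Proposition 2.* (a) If $V$ is nondecreasing in $s$, so is each $g^i_V(s,x)$, and hence so is $\max_x\min_ig^i_V(s,x)$. Value iteration from $0$ shows that $V^*$ is nondecreasing. Both terms of $g^i_{V^*}(s,x)$ are then nondecreasing in $x_{-i}$.

(b) Let $y$ attain the maximum in (1), and let agent $i$ have the largest action $a$ in $y$. Then
$$V^*(s)\le g^i_{V^*}(s,y)\le g^i_{V^*}(s,\bar a)=\min_jg^j_{V^*}(s,\bar a)\le V^*(s),$$
where the equality uses symmetry. So the maximum in (1) is attained on the diagonal. Thus $V^*$ solves the Bellman equation of the diagonal MDP, whose solution is unique. ∎

### A.3 Concave games

*Proof of Corollary 1.* Apply Theorem 1 with accuracy $\varepsilon/2$ on the uniform grid of $m=\lceil2\Lambda/\varepsilon\rceil+1$ points in $[0,1]$. Each agent outputs the average $\hat x_i$ of its scheduled actions. By concavity, $r^i(\hat x)\ge v_i$.

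Given a walkout $(C,y)$, round every coordinate up to the grid to obtain a walkout $(C,y')$. Monotonicity and the Lipschitz bound give $r^i(y)\le r^i(y')+\varepsilon/2$ for all $i$. So some member has $r^i(y)\le v_i+\varepsilon\le r^i(\hat x)+\varepsilon$. Finally, by concavity, a coalition's lottery pays each member at most the reward of its mean profile. ∎

### A.4 The rate

*Proof of Proposition 3.* Give each agent a separate Bernoulli bandit. Such a game is monotone. We use instances of the kind introduced by Mannor and Tsitsiklis (2004). In instance $0$, action $0$ has mean $\frac12+3\varepsilon$ and the rest have mean $\frac12$. Instance $a\ge1$ differs only in that action $a$ has mean $\frac12+6\varepsilon$. Independently for each agent, choose instance $0$ with probability $\frac12$, and otherwise a uniform $a\ge1$.

By the singleton walkouts, a lottery in the $\varepsilon$-core puts mass at least $2/3$ on each agent's best action. It therefore identifies all $N$ instances.

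Consider one bandit, and let $n_a$ be the expected number of pulls of $a$ in instance $0$. The Bernoulli divergence satisfies
$$\mathrm{kl}(\tfrac12,\tfrac12+6\varepsilon)=-\tfrac12\ln(1-144\varepsilon^2)\le144\varepsilon^2 .$$
So the divergence from the run in instance $0$ to the run in instance $a$ is at most $144\varepsilon^2n_a$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Lattimore and Szepesvári 2020, Theorem 14.2). Averaging over $a$ and using Jensen's inequality, every rule misidentifies the instance with probability at least
$$\rho=\tfrac14\exp\big(-144\varepsilon^2T/(m-1)\big).$$

Let $Z^i_t$ be the optimal success probability for bandit $i$ alone, given its first $t$ pulls and with $T-t$ pulls remaining. Given the planner's history and next profile, the instances are independent, and so are the next rewards. By optimality, each $Z^i_{t+1}$ has conditional mean at most $Z^i_t$. Hence $\prod_iZ^i_t$ is a supermartingale.

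The planner thus succeeds with probability at most $\mathbb E\prod_iZ^i_T\le(1-\rho)^N$. For this to reach $\frac12$ we need $\rho\le(\ln2)/N$. Since $4\ln2<3$, the bound follows. ∎

### A.5 Necessity of schedules

*Proof of Proposition 4.* Call an agent that plays $1$ a contributor, and fix a special agent $\sigma$. Non-contributors receive $\frac12$. A contributor $i$ receives $1$ if $i=\sigma$ or if some $j<i$ with $j\ne\sigma$ contributes, and receives $0$ otherwise. This game is monotone.

In a pure profile of the $\varepsilon$-core, no ordinary agent contributes, since the first such agent would receive $0$. The special agent must contribute, since it can secure $1$ alone. The resulting profile is in the exact core. Indeed, $\sigma$ cannot gain, and a walkout without $\sigma$ either has no contributor or pays its first contributor $0$. So the planner must identify $\sigma$.

Draw $\sigma$ uniformly, and run the planner on the game with no special agent. A profile has the same rewards in both games unless $\sigma$ is its first contributor. The planner can therefore succeed only if $\sigma$ is the first contributor in one of that run's $T$ profiles or in its output. This has probability at most $(T+1)/N$. ∎
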